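# Self-Avoiding Spectral Statistics and Inference for High-Dimensional Covariance Matrices without the Marchenko–Pastur Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct confidence intervals for $\operatorname{tr}g(\Sigma)B$, where $\Sigma$ is a population covariance matrix whose dimension may be comparable to the sample size $N$. No model is imposed on the dependence between coordinates. We assume bounded moments of some order $q>4$ for one-dimensional projections, a setting in which the Marchenko–Pastur law can fail. The estimator is a generalized linear spectral statistic from which all terms that repeat an observation have been removed. It is governed by the norm $\rho(z)$ of the integral operator with kernel $|y^\top(z-\Sigma)^{-1}y'|^2/N$. If $g$ is analytic on and inside a given contour around the spectrum on which $\rho$ stays uniformly below one, the error is $O(\|B\|_*/\sqrt N)$. If also the variance is nondegenerate and $B$ has rank $o(N^{1-4/q})$, a studentized version is asymptotically standard normal. Under corresponding conditions we obtain confidence sets for the overlap of a population eigenspace with a given subspace, and for the coefficients of a misspecified linear regression. For independent components, the condition on $\rho$ at a spike is the Baik–Ben Arous–Péché condition. For finite mixtures of well-conditioned centered Gaussian laws, we prove that $\rho=1$ is the exact threshold for detecting a spike.

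*MSC:* Primary 62H15, 60B20; secondary 62H25, 60F05.

*Keywords:* Covariance matrix, eigenspaces, generalized linear spectral statistics, U-statistics, phase transition.

## 1. Introduction

Principal components, precision matrices and least-squares coefficients are all functions of a covariance matrix. Many questions about them concern a scalar
$$\theta=\operatorname{tr}g(\Sigma)B, \tag{1.1}$$
where $g$ selects or transforms eigenvalues and the symmetric matrix $B$ selects directions. We observe independent copies $y_1,\dots,y_N$ of $y\in\mathbb R^n$, with $\Sigma=\mathbb Eyy^\top$. When $n$ is comparable to $N$, substituting $S=N^{-1}\sum_iy_iy_i^\top$ for $\Sigma$ is in general inconsistent.

Random matrix theory describes this error when $y=\Sigma^{1/2}x$ and $x$ has independent coordinates. Central limit theorems were proved in [3] for $\operatorname{tr}f(S)$ and in [2] for $b^\top f(S)b$. Hu, Yang and Han [15] unified them through the generalized linear spectral statistics (GLSS) $\operatorname{tr}f(S)B$, and derived a test for a spiked eigenspace. In the same model, [20] and [9] estimate population functionals by inverting the Marchenko–Pastur equation, and [7] develops inference for spikes above the transition of [6].

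Recent work relaxes independence. The eigenspace test is extended to elliptical laws in [27], using spatial signs. Under conditions on the quadratic forms $y^\top Ay$, a central limit theorem is proved in [28] and local laws are proved in [12, 19]. All of these results pass through the Marchenko–Pastur equation, which needs some concentration of quadratic forms, as in [5]. Heterogeneous data need not have it. If $y=sx$, with $x$ standard Gaussian, $s$ an independent bounded scalar and $\mathbb Es^2=1$, then $\Sigma=I$ but
$$\mathbb E\,b^\top S^2b=1+\frac nN\mathbb Es^4+o(1),\qquad \|b\|=1 .$$
So $\Sigma$ does not determine even the first-order limit of a GLSS.

Inference without such structure has been developed in smaller dimensions. For example, the bias correction of [8] covers misspecified regression with $n=o(N^{2/3})$. The efficient estimators of eigenvector functionals in [16] assume Gaussian data of effective rank $o(N)$.

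The aim of this paper is inference on (1.1) for $n\asymp N$ with no structural model for $y$. We approximate $g$ by a polynomial $p$ of logarithmic degree, expand $\operatorname{tr}p(S)B$, and keep only the terms in which no observation occurs twice.

Four lines of work supply ideas that we use. First, Kong and Valiant [17, 18] estimate polynomials of $\Sigma$ by sums over increasing index sequences, and related U-statistics occur as higher-order influence functions [24]. Second, self-avoiding walks of logarithmic length reach sharp recovery thresholds for matrices with independent noise entries [14, 11], and are evaluated there by color coding [1]. Third, our variance estimator is the classical unbiased one for U-statistics; see [26]. Fourth, we prove normality through vanishing contractions, in the manner of [10]. The new difficulty is that the inner products $y_i^\top y_j$ have unspecified dependence. The variance of a walk of length $j$ involves $j!$ pairs of walks, none of which need vanish, and they must be summed without losing any exponential factor.

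Our contributions are as follows.

- We identify an index $\rho(z)$, defined for every population, that controls this sum. Under $q>4$ moments of projections, and with $\rho$ uniformly below one on a contour inside which $g$ is analytic, we obtain the parametric rate. For $B$ of rank $o(N)$ we give the variance explicitly.
- We prove a studentized central limit theorem centered at $\theta$. It requires a nondegenerate variance, and two further conditions that hold automatically for rank $o(N^{1-4/q})$.
- We apply it to regression and to eigenspaces, with no parametric form for the remaining spectrum. For well-conditioned finite Gaussian mixtures we prove a matching impossibility result for detection. In that class $\rho=1$ takes the place of the transition of [6].

Section 2 states the general results and two examples. Section 3 treats eigenspaces. All proofs are in the appendices.

**Notations.** Limits are taken as $N\to\infty$. The dimension $n$, the law $P$ of $y$, and the real symmetric matrix $B\ne0$, of rank $k_n$, may depend on $N$. Constants $c,C>0$ do not depend on $N$, and inequalities are asserted for large $N$. We write $\|A\|$, $\|A\|_F$, $\|A\|_*$ for the spectral, Frobenius and nuclear norms, and $\|\cdot\|_s$ for the $L^s$ norm. The vector $y'$ is an independent copy of $y$. A kernel is identified with its integral operator on $L^2(P)$, whose norm and trace are $\|\cdot\|_{\rm op}$ and $\operatorname{Tr}$. Finally, $R(z)=(zI-\Sigma)^{-1}$, $Y_i=y_iy_i^\top$, $(N)_k=N(N-1)\cdots(N-k+1)$, and $\sum^*$ is a sum over distinct indices.

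## 2. Asymptotic Results for Self-Avoiding GLSS

### 2.1. The statistic and the index $\rho$

With empty products equal to $I$, put
$$U_k=\frac1{(N)_k}\sum\nolimits^*\operatorname{tr}(Y_{i_1}\cdots Y_{i_k}B),$$
$$U_{k,l}=\frac1{(N)_{k+l}}\sum\nolimits^*\operatorname{tr}(Y_{i_1}\cdots Y_{i_k}B)\operatorname{tr}(Y_{i_{k+1}}\cdots Y_{i_{k+l}}B).$$
For a real polynomial $p(x)=\sum_{k=0}^Ka_kx^k$, define the *self-avoiding GLSS* and its variance estimator by
$$\hat\theta=\sum_ka_kU_k,\qquad \hat V=\hat\theta^2-\sum_{k,l}a_ka_lU_{k,l}. \tag{2.1}$$
By independence, $\mathbb E\hat\theta=\operatorname{tr}p(\Sigma)B$ and $\mathbb E\hat V=\sigma_N^2:=\operatorname{Var}\hat\theta$.

**Definition 2.1.** For a complex symmetric matrix $A$, let $\rho[A]$ be the operator norm of the kernel $|y^\top Ay'|^2/N$. Put $\rho(z)=\rho[R(z)]$.

### 2.2. Main theoretical results

**Assumption A.** There are constants $q>4$ and $C_0$, and matrices $\Lambda\succeq0$, such that
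$$\|u^\top y\|_q^2\le u^\top\Lambda u\quad(u\in\mathbb R^n),\qquad \|\Lambda\|\le C_0,\qquad\|\Lambda\|_F^2\le C_0N,\qquad n\le N^{C_0}.$$

For $n=O(N)$, this says only that projections on unit vectors have bounded $q$th moments. The choice $\Lambda=C\Sigma$ also allows $n\gg N$, provided $\operatorname{tr}\Sigma^2=O(N)$.

**Assumption B.** The fixed set $\mathcal D\subset\mathbb C$ is symmetric about the real axis and is a finite union of disjoint closed Jordan domains, with piecewise smooth boundary $\Gamma$. The fixed function $g$ is holomorphic near $\mathcal D$, and $g(\bar z)=\overline{g(z)}$. For some fixed $\epsilon\in(0,1)$, the spectrum of $\Sigma$ lies in $\mathcal D$ at distance at least $\epsilon$ from $\Gamma$, and
$$\sup_{z\in\Gamma}\rho(z)\le1-\epsilon .$$

The Bernstein–Walsh theorem [23, Section 6.3] states that a function holomorphic near a compact set with connected complement is approximated there by polynomials at a geometric rate. We may therefore choose a real polynomial $p$ with
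$$\sup_{\mathcal D}|p-g|\le(nN)^{-1},\qquad K\le\log^2N, \tag{2.2}$$
and $K=O(\log N)$ is possible. Throughout, $p$ is any such polynomial. Its choice uses $\mathcal D$ and $g$, and no other information about $P$. Define
$$M=\frac1{2\pi i}\oint_\Gamma g(z)R(z)BR(z)\,dz,$$
$$\kappa_z(y,y')=\frac{y^\top R(z)y'}{\sqrt N},\qquad \ell_z(y,y')=\frac{y^\top R(z)BR(z)y'}{\sqrt N}.$$
The matrix $M$ is the gradient of (1.1) with respect to $\Sigma$.

**Theorem 2.2.** *Suppose that Assumptions A and B hold.*

*(i) Both $\mathbb E(\hat\theta-\theta)^2$ and $\sigma_N^2$ are of the form*
$$N^{-1}\operatorname{Var}(y^\top My)+O(\|B\|_F^2/N),$$
*and are at most $C\|B\|_*^2/N$. Moreover, $N\sigma_N^2\ge\operatorname{Var}(y^\top My)-o(\|B\|_F^2)$.*

*(ii) Let $\mathcal K$ and $\mathcal L$ be the operators whose kernels are the pointwise products $\kappa_{z_1}\kappa_{z_2}$ and $\ell_{z_1}\ell_{z_2}$. If $k_n=o(N)$, then*
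$$\sigma_N^2=\frac{\operatorname{Var}(y^\top My)}N-\frac1{2\pi^2}\oint_\Gamma\!\oint_\Gamma g(z_1)g(z_2)\operatorname{Tr}\big[\mathcal L\mathcal K(I-\mathcal K)^{-1}\big]dz_1dz_2+o\Big(\frac{\|B\|_F^2}N\Big).$$

The first term is the classical delta-method variance, and the second is the effect of dimension. For $y\sim\mathcal N(0,I)$, $g(x)=1/x$, $B=bb^\top$ with $\|b\|=1$, and $n/N\to c<1$, the formula gives $N\sigma_N^2\to2/(1-c)$. This agrees with the unbiased inverse-Wishart estimator.

For the limit theorem, put
$$\zeta=\frac{y^\top My-\operatorname{tr}M\Sigma}{\sqrt N\sigma_N},\qquad \nu_N=N^{-1}\sup_{A\text{ real},\ \|A\|\le1}\operatorname{Var}(y^\top Ay)^{1/2}.$$

**Theorem 2.3.** *Suppose that Assumptions A and B hold, and that*

*(a) $\sigma_N^2\ge c\|B\|_F^2/N$;*

*(b) either $\|B\|_*=o(N\sigma_N)$ or $\nu_N\to0$;*

*(c) $\mathbb E\zeta^2\mathbb I\{|\zeta|>\eta\sqrt N\}\to0$ for every $\eta>0$.*

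*Then*
$$\frac{\hat V}{\sigma_N^2}\xrightarrow{\mathbb P}1,\qquad \frac{\hat\theta-\theta}{|\hat V|^{1/2}}\xrightarrow{D}\mathcal N(0,1). \tag{2.3}$$
*Given (a), condition (b) holds if $k_n=o(N)$, and both (b) and (c) hold if $k_n=o(N^{1-4/q})$.*

**Remark 2.1.** For independent standardized components with bounded $q$th moments, $\|y^\top Ay-\operatorname{tr}A\Sigma\|_{q/2}\le C\|\Sigma^{1/2}A\Sigma^{1/2}\|_F$ by [4, Lemma B.26]. Given (a), conditions (b) and (c) then hold for every rank. The price of dropping independence is $q>4$ in place of the four moments in [15]. We also treat only real data.

**Proposition 2.4.** *Suppose that Assumptions A and B hold and $K=O(\log N)$. Fix $C_1>0$. Given the coefficients of $p$, a randomized algorithm with $N^{O(1)}$ arithmetic operations returns $\tilde\theta$ and $\tilde V$ such that*
$$\mathbb E(\tilde\theta-\hat\theta)^2+\mathbb E|\tilde V-\hat V|\le N^{-C_1}\|B\|_F^2 .$$

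The exponent in the running time can be large, and we make no claim of practical speed.

Lemma A.1 gives $\rho[A]\le C\|A\|^2$, so for entire $g$ a large disc always serves as $\mathcal D$. In other cases it is often enough to check one real point. Call a fixed $\tau\in\mathbb R$ *admissible* if
$$\operatorname{dist}(\tau,\operatorname{spec}\Sigma)\ge\epsilon,\qquad\rho\big[\,|R(\tau)|\,\big]\le1-\epsilon, \tag{2.4}$$
where $|R(\tau)|$ is the matrix absolute value.

**Lemma 2.5.** *Under Assumption A and (2.4), the requirements on the spectrum and on $\rho$ in Assumption B hold, with $\epsilon/2$ in place of $\epsilon$, for the pair of rectangles*
$$\mathcal D_\tau=\{z:\epsilon^2/4\le|\Re z-\tau|\le L,\ |\Im z|\le L\},\qquad L=2(|\tau|+C_0).$$

### 2.3. Two explicit examples

Assumption A is in force in both examples.

**Example 1 (Mixtures).** Let $P=\sum_{a=1}^m\pi_aP_a$, with $m$ and $\pi_a>0$ fixed. Suppose that each $P_a$ has second-moment matrix $\Sigma_a$ and satisfies $\nu_N\to0$. Uniformly over bounded $A$,
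$$\rho[A]=\lambda_{\max}\Big(\frac{\sqrt{\pi_a\pi_b}}N\operatorname{tr}(\Sigma_aA\Sigma_b\bar A)\Big)_{a,b\le m}+o(1). \tag{2.5}$$
For $m=1$ this gives $\rho(z)=N^{-1}\sum_i\lambda_i^2/|z-\lambda_i|^2+o(1)$, where the $\lambda_i$ are the eigenvalues of $\Sigma$. Admissibility is then the separation condition of [25, 20]. For an identity bulk, $n/N\to c$ and levels above the bulk, it reads $\tau>1+\sqrt c$, the threshold of [6]. If instead $\Sigma_a=s_a\Sigma$, that threshold becomes $1+(c\sum_a\pi_as_a^2)^{1/2}$.

**Example 2 (Precision matrices and misspecified regression).** Suppose that
$$\lambda_{\min}(\Sigma)\ge\epsilon,\qquad\mathbb P\{y^\top\Sigma^{-1}y>(1-\epsilon)N\}\to0. \tag{2.6}$$
Then $0$ is admissible, with a smaller constant, and Theorems 2.2 and 2.3 apply to $g(x)=1/x$. If $y^\top\Sigma^{-1}y/n\to1$ in probability, the second condition needs only $\limsup n/N<1$.

Now write $y=(x^\top,w)^\top$ and $\Sigma_x=\mathbb Exx^\top$. Let $\beta=\Sigma_x^{-1}\mathbb E[xw]$ and $e=w-\beta^\top x$. No linear model is assumed. For a unit vector $a$, let $B_t$ be the symmetric part of $(a^\top,t)^\top(0,\dots,0,1)$. If the sandwich variance $\mathbb E(a^\top\Sigma_x^{-1}xe)^2$ is bounded below, then
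$$\{t:\ |\hat\theta(B_t)|\le z_{\alpha/2}|\hat V(B_t)|^{1/2}\}$$
covers $a^\top\beta$ with probability tending to $1-\alpha$. Here $z_\alpha$ is the upper $\alpha$-quantile of $\mathcal N(0,1)$.

## 3. Application to Inference on Eigenspaces

### 3.1. Methodology and theoretical results

Write $\Sigma=\sum_i\lambda_iv_iv_i^\top$ with $\lambda_1\ge\dots\ge\lambda_n$. Let $Z=\sum_{i\le r}v_iv_i^\top$ project onto the eigenvectors whose eigenvalues exceed $\tau$. We take $\mathcal D=\mathcal D_\tau$, with $g=1$ on the right rectangle and $g=0$ on the left, so that $g(\Sigma)=Z$. The constants $\epsilon$ and $C_0$ are treated as known.

Let $\hat r(\tau)$ be the statistic $\hat\theta$ for $B=I$, rounded to the nearest integer. For a given orthogonal projection $Z_0$ of rank $k_n$, let $\hat\theta$ and $\hat V$ refer to $B=Z_0$. The target is then $\theta=\operatorname{tr}ZZ_0$, and
$$\|Z-Z_0\|_F^2=r+k_n-2\theta .$$
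We exclude a degenerate variance through the condition
$$n-r\ge cN,\qquad\operatorname{Var}(y^\top Ay)\ge c\|ZA(I-Z)\|_F^2\quad\text{for all symmetric }A. \tag{3.1}$$
The second inequality holds, for instance, when $y$ is the sum of an arbitrary vector and independent $\mathcal N(0,c'I)$ noise with fixed $c'>0$.

**Theorem 3.1.** *Suppose that Assumption A holds and that $\tau$ is admissible.*

*(i) $\mathbb P\{\hat r(\tau)=r\}\to1$, whatever the size of $r$.*

*(ii) If (3.1) holds, $k_n=o(N^{1-4/q})$ and $\operatorname{tr}ZZ_0\ge ck_n$, then (2.3) holds. Thus $\hat\theta\pm z_{\alpha/2}|\hat V|^{1/2}$ covers $\operatorname{tr}ZZ_0$ with probability tending to $1-\alpha$.*

*(iii) Let $k_n=o(N)$. Reject $H_0:Z=Z_0$ when $\hat r(\tau)\ne k_n$ or $k_n-\hat\theta>z_\alpha|\hat V|^{1/2}$. Under $H_0$ and (3.1), the rejection probability tends to $\alpha$. It tends to one whenever $\|Z-Z_0\|_F^2\gg\sqrt{k_n/N}$.*

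The interval in (ii) remains valid at $Z=Z_0$, where the delta-method variance is zero. When the dimension of the eigenspace is prescribed and fixed, the level $\tau$ can be found from the data.

**Theorem 3.2.** *Suppose that Assumption A holds, $r\ge1$ is fixed, $Z=\sum_{i\le r}v_iv_i^\top$, and*
$$\lambda_r-\lambda_{r+1}\ge\epsilon,\qquad\rho\Big[\sum_{i>r}\frac{v_iv_i^\top}{\lambda_r-\lambda_i}\Big]\le1-\epsilon .$$
*Scan the multiples of $h=\epsilon^2/(4r+8)$ in $(0,C_0]$ downward. Let $\hat\tau$ be the $(r+1)$th one at which $\hat r(\tau)=r$, and an arbitrary one if there is no such point. Then parts (ii) and (iii) of Theorem 3.1 hold with $\hat\tau$ in place of $\tau$, under their stated conditions.*

**Remark 3.1.** The test of [15] allows subcritical spikes, using an identity bulk and independent components. Our results need neither of these assumptions and also give intervals, but they require the separation expressed by $\rho<1$.

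### 3.2. Sharpness of the threshold

Let $n\asymp N$ and $P=\sum_{a=1}^m\pi_a\mathcal N(0,\Sigma_a)$. Here $m$ and $\pi_a>0$ are fixed, and all eigenvalues of the $\Sigma_a$ lie in a fixed compact subset of $(0,\infty)$. The $\Sigma_a$ need not commute. Fix $t\ge\|\Sigma\|+\epsilon$ and a sufficiently large constant $C_1$. Let $\mathcal A_t$ consist of the laws
$$\sum_a\pi_a\mathcal N(0,\Sigma_a+\xi_a\xi_a^\top),\qquad\|\xi_a\|\le C_1,$$
whose covariance matrix has an eigenvalue of at least $t$. The index $\rho(t)$ is computed under $P$.

**Theorem 3.3.** *Consider testing $P$ against $\mathcal A_t$.*

*(i) If $\rho(t)\le1-\epsilon$, a test based on $m+1$ values of $\hat r$ has size tending to zero and power tending to one uniformly on $\mathcal A_t$.*

*(ii) If $\rho(t)\ge1+\epsilon$, every test with size tending to zero has infimal power over $\mathcal A_t$ tending to zero. This holds even if $P$ and the mixture labels are known.*

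For $m=1$ and $\Sigma=I$, part (ii) is due to [21]. Our proof uses the conditional second moment method, as in [22]. The theorem concerns detection; we do not prove a lower bound on the length of confidence intervals.

## Appendix A. Proof of Theorem 2.2

In Appendices A and B we rescale $B$ so that $\|B\|_F=\sqrt N$.

### A.1. Kernel estimates

For $\phi\in L^2(P)$ put $\Sigma_\phi=\mathbb E[\phi(y)yy^\top]$. Then
$$\mathbb E\big[\phi(y)\chi(y')(y^\top Ay')(y^\top A'y')\big]=\operatorname{tr}(\Sigma_\phi A\Sigma_\chi A'^\top). \tag{A.1}$$

**Lemma A.1.** *For every complex matrix $A$,*
$$\|y^\top Ay'\|_q\le C\min(\|A\|_F,\sqrt N\|A\|),\qquad\|y^\top Ay'\|_{\rm op}\le C\|A\|,\qquad\|y^\top Ay\|_{q/2}\le C\|A\|_* .$$
*Also $\|\Sigma_\phi\|\le C\|\phi\|_2$ and $\|\Sigma_\phi\|_F^2\le CN\|\phi\|_2^2$. If $\mathbb E\phi=0$, then $\|\Sigma_\phi\|_F^2\le CN\nu_N\|\phi\|_2^2$.*

*Proof.* Minkowski's inequality in $L^{q/2}$, applied to the real and imaginary parts of the rows of a matrix $H$, shows that $\|Hy\|$ has $L^q$ norm at most $\|H\Lambda^{1/2}\|_F$. Using this for $y$ and then for $y'$ gives
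$$\|y^\top Ay'\|_q\le\|\Lambda^{1/2}A\Lambda^{1/2}\|_F\le\min(\|\Lambda\|\|A\|_F,\|\Lambda\|_F\|A\|).$$
The second bound follows from $\|\mathbb E\phi(y)y\|\le\|\Sigma\|^{1/2}\|\phi\|_2$. The third follows from the singular value decomposition, and gives the bound on $\|\Sigma_\phi\|$ by duality.

For the last two bounds we may take $\phi$ real. By (A.1), $\|\Sigma_\phi\|_F^2\le\|\phi\|_2^2\|y^\top y'\|_4^2$. If $\mathbb E\phi=0$, then $\|\Sigma_\phi\|_F^2=\operatorname{Cov}(\phi,y^\top\Sigma_\phi y)\le\|\phi\|_2N\nu_N\|\Sigma_\phi\|$. ∎

Thus, uniformly for $z,z'\in\Gamma$,
$$\|\kappa_z\|_q+\|\ell_z\|_q\le C,\qquad\|\kappa_z\|_{\rm op}\le CN^{-1/2},\qquad\|\ell_z\kappa_{z'}\|_{\rm op}\le C\|B\|_*/N. \tag{A.2}$$
The last product is pointwise, and its bound uses (A.1). Since $|\kappa_z\kappa_{z'}|\le(|\kappa_z|^2+|\kappa_{z'}|^2)/2$, Assumption B gives
$$\big\|\,|\kappa_z\kappa_{z'}|\,\big\|_{\rm op}\le1-\epsilon. \tag{A.3}$$

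We use Finner's inequality [13]: if the $F_e$ are functions of independent variables and each variable enters at most $d$ of them, then $\mathbb E\prod_e|F_e|\le\prod_e\|F_e\|_d$.

Consider a loopless multigraph on $v$ vertices, with degrees at most four. Its vertices carry independent copies of $y$, and each edge $e$ carries a kernel $F_e$ with $\|F_e\|_q\le C$. Call $e$ *lonely* if no other edge has the same two endpoints and $\|F_e\|_{\rm op}\le CN^{-1/2}$.

**Lemma A.2.** *There is $\delta=\delta(q)>0$ such that, if at least $m$ edges are lonely, then $|\mathbb E\prod_eF_e|\le C^vN^{-\delta m}$.*

*Proof.* Say that two edges conflict if they share a vertex or are joined by a third edge. Each edge conflicts with at most $24$ others. We can therefore choose a set $\mathcal M$ of at least $m/25$ lonely edges without conflicts. Each $e\in\mathcal M$ has at most six adjacent edges. Each of these has one endpoint in $e$ and one endpoint not covered by $\mathcal M$.

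Split every such adjacent kernel as $F\mathbb I\{|F|\le L\}+F\mathbb I\{|F|>L\}$, with $L=N^{1/24}$. The second part has $L^4$ norm at most $CL^{-(q-4)/4}$. Expanding produces at most $64^{|\mathcal M|}$ terms.

In a given term, call $e\in\mathcal M$ clean if all its adjacent edges carry their bounded parts. Conditionally on the uncovered vertices, the integrals over the different edges of $\mathcal M$ factorize. The integral over the two endpoints of a clean edge is at most $CN^{-1/2}L^6=CN^{-1/4}$ in modulus.

Bound all remaining factors by Finner's inequality with $d=4$. Each edge of $\mathcal M$ that is not clean has its own adjacent factor of norm at most $CN^{-(q-4)/96}$. The claim follows with $\delta=\min\{1/4,(q-4)/96\}/25$. ∎

### A.2. An exact expansion

For a function $f$ of $j$ variables, let $f^\circ$ be obtained by centering it in each variable, let $f^\pi$ be obtained by permuting the variables by $\pi$, and let $\operatorname{sym}f$ be the average of the $f^\pi$. Define
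$$U(f)=\frac{N^{j/2}}{(N)_j}\sum\nolimits^*f^\circ(y_{i_1},\dots,y_{i_j}).$$
Statistics of different orders are orthogonal. For equal orders,
$$\mathbb EU(f)U(f')=\frac{N^j}{(N)_j}\sum_\pi\mathbb E\big[f^\circ(f'^\circ)^\pi\big]. \tag{A.4}$$
All orders below are at most $2\log^2N$, so $N^j/(N)_j\to1$ uniformly. Centering is an orthogonal projection that commutes with symmetrization. Hence
$$\|U(f)\|_2^2=\frac{N^jj!}{(N)_j}\|\operatorname{sym}f^\circ\|_2^2\le2\sum_\pi\mathbb E\big[f\overline{f^\pi}\big]. \tag{A.5}$$
If $f'$ has order $l$, then $U(f\otimes f')$ depends only on $\operatorname{sym}f^\circ$ and $\operatorname{sym}f'^\circ$. The equality in (A.5) therefore gives
$$\|U(f\otimes f')\|_2^2\le2\binom{j+l}j\|U(f)\|_2^2\|U(f')\|_2^2. \tag{A.6}$$

Define the cycle kernels and their contour integrals by
$$c_j^z=\ell_z(y_j,y_1)\prod_{i=1}^{j-1}\kappa_z(y_i,y_{i+1}),\qquad f_j[h]=\frac1{2\pi i}\oint_\Gamma h(z)c_j^z\,dz,\qquad f_j=f_j[p].$$
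Note that $N^{j/2}c_j^z=\operatorname{tr}(RY_1R\cdots Y_jRB)$. Expansion at infinity gives, for any matrices $E_i$,
$$\frac1{2\pi i}\oint_\Gamma z^kRE_1R\cdots E_jR\,dz=\sum_{b_0+\dots+b_j=k-j}\Sigma^{b_0}E_1\Sigma^{b_1}\cdots E_j\Sigma^{b_j},$$
where $b_i\ge0$. In particular $f_j$ is real, and it vanishes for $j>K$.

Substitute $Y_i=\Sigma+(Y_i-\Sigma)$ in (2.1). Any $j$ positions of a uniformly chosen distinct tuple form a uniformly chosen distinct $j$-tuple. We obtain the identities
$$\hat\theta-\operatorname{tr}p(\Sigma)B=\sum_{j\ge1}U(f_j),\qquad\hat V=\Big(\sum_{j\ge1}U(f_j)\Big)^2-\sum_{j,l\ge1}U(f_j\otimes f_l). \tag{A.7}$$

### A.3. Geometric decay

The next estimate is the main step.

**Proposition A.3.** *There is a constant $\gamma<1$ such that, for $z,z'\in\Gamma$ and $2\le j,l\le\log^2N$,*
$$\|U(c_j^z)\|_2\le C\gamma^j,\qquad\|U(c_j^z\otimes c_l^{z'})\|_2\le C\gamma^{j+l}.$$

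*Proof.* Let $f$ be either kernel, and let $J$ be its order. It is a product over $s\in\{1,2\}$ disjoint cycles on $\{1,\dots,J\}$. Call the $\ell$-edges *marked*. The $J-s$ unmarked edges have the form $\{i,i+1\}$. Each $\mathbb E[f\overline{f^\pi}]$ is the integral of a loopless four-regular multigraph, formed from two copies of these cycles.

*Counting.* Call an unmarked edge of the first copy *doubled* if the second copy has an unmarked edge with the same endpoints. Suppose that exactly $m$ unmarked edges of the first copy are not doubled. The doubled edges divide $\{1,\dots,J\}$ into $m+s$ intervals, some possibly single vertices. The second copy lists each interval consecutively, in one of two directions. The number of such permutations is therefore at most
$$\binom Jm(m+s)!\,2^{m+s}\le C(CJ)^m .$$

*Contracting the intervals.* An interior vertex of an interval meets only doubled edges. If the interval has $h$ doubled edges, integrating its interior vertices gives the kernel of an operator product $Q_1\cdots Q_h$. Each $Q_i$ is a pointwise product of a $\kappa$ and the conjugate of a $\kappa$. By (A.3), for $h\ge2$,
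$$|(Q_1\cdots Q_h)(y,y')|\le(1-\epsilon)^{h-2}\|Q_1(y,\cdot)\|_2\|Q_h(\cdot,y')\|_2 .$$
Since $q/2\ge2$, (A.2) shows that this kernel has $L^{q/2}$ norm at most $C(1-\epsilon)^h$. The same holds for $h=1$. We can thus write it as $(1-\epsilon)^h$ times the pointwise product of two kernels bounded in $L^q$.

*Using the lonely edges.* The contractions extract the factor $(1-\epsilon)^{J-s-m}$. They leave a loopless four-regular multigraph on at most $2(m+s)$ vertices. The $m$ undoubled edges of the first copy join different intervals, so each can be parallel only to a marked edge. There are at most four marked edges. By (A.2), at least $m-4$ edges are lonely, and Lemma A.2 gives
$$\big|\mathbb E[f\overline{f^\pi}]\big|\le C^{m+1}(1-\epsilon)^JN^{-\delta(m-4)_+}.$$

Now (A.5) and $J\le2\log^2N$ yield
$$\|U(f)\|_2^2\le C(1-\epsilon)^J\sum_{m\ge0}(CJ)^mN^{-\delta(m-4)_+}\le CJ^4(1-\epsilon)^J .$$
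Any $\gamma\in(\sqrt{1-\epsilon},1)$ will do. ∎

For a nonempty proper subset $I$ of the variables of $f$, let $\|f\|_I$ be the norm of $f$ as an operator between functions of the variables in $I$ and functions of the others. Call a sequence of kernels *diffuse* if all these norms tend to zero. This property survives centering, and changes of size $o(1)$ in $L^2$.

**Lemma A.4.** *Fix $j\ge2$. Uniformly on $\Gamma$, $\|c_j^z\|_{q/2}=O(1)$, and $c_j^z$ is diffuse if $j\ge3$. Moreover,*
$$\|c_2^z\|_{\rm op}\le C\|B\|_*/N,\qquad\|(c_2^z)^\circ\|_{\rm op}\le C\sqrt{\nu_N}.$$

*Proof.* The moment bound is Finner's inequality with $d=2$.

For $j\ge3$, let $H$ be the operator associated with $I$. Then $\|H\|^4\le\operatorname{Tr}(H^*H)^2$. This trace is the integral of a four-regular multigraph formed from four copies of the cycle. At least two edges of the cycle cross between $I$ and its complement, so an unmarked edge does. Its copies are lonely, and Lemma A.2 applies.

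The first bound for $j=2$ is in (A.2). For the second, take centered unit $\phi,\chi$ in (A.1) and use
$$N^{-1}|\operatorname{tr}(\Sigma_\phi R\Sigma_\chi RBR)|\le CN^{-1}\|\Sigma_\phi\|_F\|B\|_F\le C\sqrt{\nu_N}.\qquad∎$$

### A.4. Completion of the proof

Lemma A.1 and Proposition A.3 give, for $2\le j\le\log^2N$,
$$\|U(f_1[h])\|_2\le C\sup_\Gamma|h|\,\frac{\|B\|_*}{\sqrt N},\qquad\|U(f_j[h])\|_2\le C\sup_\Gamma|h|\,\gamma^j. \tag{A.8}$$
The bias is at most $\|B\|_*/(nN)$. Apply (A.8) with $h=p-g$, and use $\sqrt N\le\|B\|_*\le\sqrt{nN}$. From (A.7) we obtain
$$\Big\|\hat\theta-\theta-\sum_{j\le\log^2N}U(f_j[g])\Big\|_2\le\frac{C\|B\|_*}{nN},\qquad\sigma_N^2=\sum_{j\le\log^2N}\|U(f_j[g])\|_2^2+o(1). \tag{A.9}$$
The term $j=1$ of the last sum is $\operatorname{Var}(y^\top My)/N$. The other terms are nonnegative and sum to $O(1)$. This proves (i).

For (ii), we have $\|B\|_*=o(N)$. Fix $j\ge2$. By Lemma A.4, $c_j^z$ is diffuse. Its mean in any one variable therefore has $L^2$ norm $o(1)$, and centering may be omitted in (A.4).

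In $\mathbb EU(c_j^{z_1})U(c_j^{z_2})$, the identity and the reversal each contribute $\operatorname{Tr}(\mathcal L\mathcal K^{j-1})$. Other permutations exist only for $j\ge3$, and are of two kinds.

- The two cycles differ as graphs. Then two edges of the first are absent from the second. One of them is unmarked and hence lonely, so the contribution is $o(1)$.
- The cycles coincide but their marked edges differ. The contribution is then the trace of a product of at least three operators with bounded Hilbert–Schmidt norms. One has kernel $\ell_{z_1}\kappa_{z_2}$, of operator norm $o(1)$ by (A.2). The contribution is again $o(1)$.

The covariance is thus $2\operatorname{Tr}(\mathcal L\mathcal K^{j-1})+o(1)$, uniformly on $\Gamma^2$. By (A.2) and (A.3), $|\operatorname{Tr}(\mathcal L\mathcal K^{j-1})|\le C(1-\epsilon)^j$. This bound and (A.8) justify summation over $j$, which proves (ii). ∎

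## Appendix B. Proofs of Theorem 2.3 and Proposition 2.4

### B.1. Proof of Theorem 2.3

With our scaling, $\sigma_N\ge c$ and the bias is $o(1)$. Put
$$X=\sigma_N^{-1}\sum_jU(f_j),\qquad W=\sigma_N^{-2}\sum_{j,l}U(f_j\otimes f_l).$$
By (A.7), $\mathbb EX^2=1$ and $\hat V/\sigma_N^2=X^2-W$.

*Step 1: reduction to bounded order.* For $j,l\ge2$, Proposition A.3 gives $\|U(f_j\otimes f_l)\|_2\le C\gamma^{j+l}$. By (A.6),
$$\|U(f_1\otimes f_l)\|_2\le C\sigma_N\sqrt l\,\gamma^l\quad(l\ge2),\qquad\|U(f_1\otimes f_1)\|_2\le2\sigma_N^2 .$$
These bounds do not use (a)–(c). They imply
$$\mathbb E|\hat V|\le C(\sigma_N^2+\|B\|_F^2/N). \tag{B.1}$$

Let $X_J$ and $W_J$ be the sums restricted to $j,l\le J$. The same bounds show that $\|X-X_J\|_2+\|W-W_J\|_2\to0$ as $J\to\infty$, uniformly in large $N$. It therefore suffices to fix $J$, pass to a subsequence on which $\mathbb EX_J^2\to s^2$, and prove
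$$X_J\xrightarrow{D}\mathcal N(0,s^2),\qquad X_J^2-W_J\xrightarrow{\mathbb P}s^2. \tag{B.2}$$

*Step 2: truncation.* We have $\|f_1^\circ/\sigma_N-\zeta\|_2\to0$. By (c), $f_1^\circ/\sigma_N$ is within $o(1)$ in $L^2$ of a centered function $\psi_1$ with $|\psi_1|\le\eta_N\sqrt N$, for some $\eta_N\to0$.

For $2\le j\le J$, let $\psi_j=(f_j\mathbb I\{|f_j|\le\log N\})^\circ/\sigma_N$. Since $q/2>2$, Lemma A.4 shows that $\|\psi_j-f_j^\circ/\sigma_N\|_2\to0$. The same lemma and (b) show that $\psi_j$ is diffuse.

All the $\psi_j$ are bounded in $L^2$. By (A.5) and (A.6), using them in place of $f_j/\sigma_N$ changes $X_J$ and $W_J$ by $o(1)$ in $L^2$. We make this replacement.

*Step 3: moments.* Expand a mixed moment of $X_J$ and $W_J$ into products of factors $\psi_j$. Partition the argument positions of these factors according to equality of sample indices. No block contains two positions of one factor, or positions of both factors of one occurrence of $W_J$. Partitions with a singleton contribute zero. Up to a factor $1+o(1)$, a block of size $b$ has weight $N^{1-b/2}$.

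Suppose that a block contains $t$ positions of first-order factors and $u$ positions of higher-order factors, where $t+u\ge2$. Then
$$N^{1-(t+u)/2}\,\mathbb E|\psi_1|^t\le\begin{cases}CN^{1-(t+u)/2},&t\le1,\\ C\eta_N^{t-2}N^{-u/2},&t\ge2.\end{cases}$$
This is always bounded. It is $O(N^{-1/2})$ if $u\ge1$ and $t+u\ge3$. Higher-order factors are bounded by $O(\log N)$, so a partition with such a block contributes $o(1)$.

In any other partition, the blocks with $u=0$ factor out. The remaining blocks are pairs, and their integral is bounded by Finner's inequality with $d=2$. A block with $u=0$ and $t\ge3$ contributes $O(\eta_N)$. Hence only partitions into pairs survive.

In such a partition, suppose that the variables shared by two factors $\psi,\psi'$ form a nonempty proper subset $I$ of the variables of $\psi$. Integrating them leaves a function of $L^2$ norm at most $\|\psi\|_I\|\psi'\|_2=o(1)$. By Finner's inequality, the whole contribution is $o(1)$.

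In the surviving partitions, therefore, the factors themselves are matched in pairs that share all their variables. By (A.4), each matched pair contributes $s^2+o(1)$ after summation over orders and bijections. The two factors of one occurrence of $W_J$ cannot be matched with each other.

It follows that the moments of $X_J$ converge to those of $\mathcal N(0,s^2)$, and that
$$\mathbb EW_J=0,\qquad\mathbb EW_J^2\to2s^4,\qquad\mathbb EX_J^2W_J\to2s^4 .$$
Consequently $\mathbb E(X_J^2-W_J-s^2)^2\to(3+2+1-4-2)s^4=0$. This proves (B.2).

*Step 4: the rank conditions.* Under (a), $\|B\|_*/(N\sigma_N)\le C\sqrt{k_n/N}$. Lemma A.1 also gives $\|\zeta\|_{q/2}\le C\sqrt{k_n}$. The expectation in (c) is thus at most $C_\eta k_n^{q/4}N^{1-q/4}$. ∎

### B.2. Proof of Proposition 2.4

Give each observation one of $2K$ colors, uniformly and independently. A set of $h\le2K$ indices has distinct colors with probability $\varpi_h=(2K)_h/(2K)^h\ge e^{-2K}$. Let $U$ be one of the $U_k$ or $U_{k,l}$, of order $h$. Define $\tilde U$ by keeping only the tuples with distinct colors and dividing by $\varpi_h$. Its conditional mean given the data is $U$.

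Let $S_a$ be the sum of the $Y_i$ of color $a$. For sets $A$ of colors, define $F(\emptyset)=I$ and $F(A)=\sum_{a\in A}F(A\setminus\{a\})S_a$. The required sums are sums of $\operatorname{tr}F(A)B$, or of products of two such traces over disjoint sets. They cost $C^KN^{O(1)}$ operations.

Write $U$ as the average of a real symmetric kernel $\psi(y_I)$ over sets $I$ of size $h$. We have
$$\mathbb E\psi(y_I)\psi(y_{I'})=\mathbb E\big(\mathbb E[\psi(y_I)\mid y_{I\cap I'}]\big)^2\ge0,$$
so $\mathbb E\tilde U^2\le e^{4K}\mathbb EU^2$. The expansion leading to (A.7), applied to monomials, together with (A.6), (A.8) and Proposition A.3, gives $\mathbb EU^2\le C^KN^{O(1)}$. Also $|a_k|\le C^K$, because $p$ is bounded on a disc inside $\mathcal D$.

Since $K=O(\log N)$, averaging over $N^{O(1)}$ colorings approximates both $\hat\theta$ and $\sum a_ka_lU_{k,l}$ in $L^2$ to any prescribed inverse power of $N$. Cauchy–Schwarz gives the corresponding $L^1$ bound for $\hat V$. ∎

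## Appendix C. Proofs for the examples and for Section 3

### C.1. Lemma 2.5 and the examples

Let $A$ and $A_0\succeq0$ be diagonal in a common real orthonormal basis. We claim that
$$|A|\preceq sA_0\quad\Longrightarrow\quad\rho[A]\le s^2\rho[A_0]. \tag{C.1}$$
Indeed, $A=A_0^{1/2}HA_0^{1/2}$ with $\|H\|\le s$. For real unit $\phi,\chi$, Cauchy–Schwarz and (A.1) give
$$|\operatorname{tr}(\Sigma_\phi A\Sigma_\chi\bar A)|\le s^2\|A_0^{1/2}\Sigma_\phi A_0^{1/2}\|_F\|A_0^{1/2}\Sigma_\chi A_0^{1/2}\|_F\le s^2N\rho[A_0].$$

*Lemma 2.5.* Every eigenvalue $\lambda$ lies in $\mathcal D_\tau$, and $|z-\lambda|\ge(1-\epsilon/4)|\tau-\lambda|$ on each side of the rectangles. By (C.1), $\rho(z)\le(1-\epsilon)(1-\epsilon/4)^{-2}\le1-\epsilon/2$ on the boundary. ∎

*Example 1.* Adjoining the mixture label to $y$ does not change the operator norm. Split a unit function into its conditional mean given the label and a remainder $\phi$. The last argument of Lemma A.1, applied within each component, gives $\|\Sigma_\phi\|_F^2=o(N)$. By (A.1), we may restrict the operator to functions of the label at a cost of $o(1)$. The restriction is the symmetric matrix with nonnegative entries in (2.5). ∎

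*Example 2.* The kernel $(y^\top\Sigma^{-1}y')^2/N$ has row integral $y^\top\Sigma^{-1}y/N$. Restrict both variables to the set where this is at most $1-\epsilon$. By Schur's test, the restriction has norm at most $1-\epsilon$. The remainder is bounded in $L^{q/2}$ and is supported on an event of probability $o(1)$, so its Hilbert–Schmidt norm is $o(1)$. Hence $0$ is admissible.

Block inversion gives $\operatorname{tr}\Sigma^{-1}B_t=(t-a^\top\beta)/\mathbb Ee^2$. At $t=a^\top\beta$ it also gives $y^\top My=-a^\top\Sigma_x^{-1}xe/\mathbb Ee^2$, which has mean zero. At this $t$, the matrix $B_t$ has bounded norm and rank at most two. Theorem 2.2(i) verifies (a), and Theorem 2.3 applies. ∎

### C.2. Proof of Theorem 3.1

(i) For $B=I$, the sum of $N^{j/2}c_j^z$ over cyclic shifts of its variables is $-\partial_z\operatorname{tr}(RY_1\cdots RY_j)$. The function $g$ is constant on each closed component of $\Gamma$, so $\operatorname{sym}f_j[g]=0$ for every $j$. The first bound in (A.9) is homogeneous in $B$. It gives $\|\hat\theta-r\|_2\le C/N$.

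(ii) It suffices to verify (a) of Theorem 2.3. Partition matrices in the eigenbasis of $\Sigma$ into the first $r$ and the last $n-r$ coordinates. The diagonal blocks of $M$ vanish, and
$$M_{ia}=\frac{B_{ia}}{\lambda_a-\lambda_i},\qquad a\le r<i. \tag{C.2}$$
By (3.1), the first-order variance is at least $c\|B_{21}\|_F^2/N$.

On the space of symmetric matrices, let $\mathcal C$ be the covariance operator of $yy^\top$, and let $\mathcal P$ project onto the off-diagonal blocks. Condition (3.1) says that $\mathcal C\succeq c\mathcal P$, after changing $c$. Define the symmetric operator $\mathcal Q$ by
$$\langle E,\mathcal QE'\rangle=\frac1{2\pi i}\oint_\Gamma g(z)\operatorname{tr}(RERE'RB)\,dz .$$
The second-order variance is
$$\frac2{N(N-1)}\operatorname{Tr}(\mathcal{CQCQ})\ge\frac c{N^2}\operatorname{Tr}(\mathcal{PQPQ}).$$

For $E=\mathcal PE$, put $H_{ia}=E_{ia}/(\lambda_a-\lambda_i)$. Taking residues gives
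$$\langle E,\mathcal QE\rangle=\operatorname{tr}(B_{22}HH^\top)-\operatorname{tr}(B_{11}H^\top H).$$
As a form in $H$, its eigenvalues are all the differences between an eigenvalue of $B_{22}$ and one of $B_{11}$. At least $n-r-k_n$ eigenvalues of $B_{22}$ vanish. The singular values of the map $E\mapsto H$ are bounded below. Therefore
$$\operatorname{Tr}(\mathcal{PQPQ})\ge c(n-r-k_n)\|B_{11}\|_F^2\ge c'N\|B_{11}\|_F^2 .$$
Finally, $\|B_{11}\|_F^2+\|B_{21}\|_F^2=\operatorname{tr}ZZ_0\ge ck_n$. By (A.9), $\sigma_N^2\ge ck_n/N$. This argument uses only $k_n=o(N)$.

(iii) Under $H_0$, the preceding argument gives (a), and $k_n=o(N)$ gives (b). By (C.2), $M=0$, which gives (c). Theorem 2.3 and part (i) yield the asymptotic level.

For power, part (i) lets us assume that $r=k_n$. Put $d=\|Z-Z_0\|_F^2=2(k_n-\theta)$. By (C.2), $M$ has rank at most $2k_n$ and $\|M\|_F^2\le Cd$. Theorem 2.2 and (B.1) give
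$$\mathbb E(\hat\theta-\theta)^2+\mathbb E|\hat V|\le Ck_n(d+1)/N .$$
The right side is $o(d^2)$ when $d\gg\sqrt{k_n/N}$, so the test is consistent. ∎

### C.3. Proof of Theorem 3.2

Put $R_\perp(\tau)=\sum_{i>r}v_iv_i^\top/(\tau-\lambda_i)$. By (C.1), $\rho[R_\perp(\tau)]\le1-\epsilon/2$ for all $\tau\ge\lambda_r-\epsilon^2/4=\lambda_r-(r+2)h$.

Call a grid point exceptional if its distance from $\{\lambda_1,\dots,\lambda_r\}$ is less than $h/2$. There are at most $r$ exceptional points. At every other grid point in the above range, $|R(\tau)|-R_\perp(\tau)$ has bounded Frobenius norm. By Lemma A.1, the corresponding values of $\rho$ differ by $O(N^{-1/2})$, so the point is admissible with a smaller constant. We construct all the polynomials with this smaller constant. By Theorem 3.1(i), the counts at these boundedly many points are all correct with probability tending to one.

On that event, at most $r$ grid points above $\lambda_r-h/2$ have count $r$. The interval $[\lambda_r-(r+2)h,\lambda_r-h/2]$ contains at least $r+1$ grid points, all with count $r$. Hence $\hat\tau$ lies in this interval.

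Every level in the interval defines the same $Z$ and, by Cauchy's theorem, the same kernels $f_j[g]$. By (A.9), the corresponding estimators differ by $o(\|B\|_F/\sqrt N)$ in $L^2$, and their standard deviations differ by no more. Theorem 3.1 applies at each of these boundedly many levels, so its conclusions hold at $\hat\tau$. ∎

### C.4. Proof of Theorem 3.3

(i) Choose $m+1$ equally spaced levels in $[t-\epsilon^2/4,t)$, and reject if some count is nonzero. Under $P$, all these levels are admissible by (C.1), and the true counts are zero.

An alternative has at most $m$ eigenvalues above $\|\Sigma\|$. At least one level is therefore separated from its spectrum by half the spacing. At that level, the matrices $\Sigma_a$ and $|R(\tau)|$ differ from their null values by matrices of bounded rank and norm. By (2.5), the level remains admissible, with a smaller constant. Its true count is positive. Theorem 3.1(i), applied along any sequence of alternatives, proves the claim.

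(ii) Write $R=R(t)\succ0$, and let $F$ be the matrix in (2.5) for $A=R$. Passing to a subsequence, assume that $\|F\|\to\rho_*>1$. Fix $b\in(0,1)$ and $\eta>0$ with
$$(1+2\eta)b^2\rho_*<1<b\rho_* .$$

*The prior.* Draw $w\sim\mathcal N(0,R/N)$, conditioned on the event $\mathcal E$ that all the forms $w^\top\Sigma_aw$ and $w^\top\Sigma_aR\Sigma_{a'}w$ are within $N^{-1/4}$ of their means. By Chebyshev's inequality, $\mathbb P(\mathcal E)\to1$. Set
$$d_a=\frac bN\operatorname{tr}\Sigma_aR\asymp1,\qquad e_a=\frac{\Sigma_a^{1/2}w}{\|\Sigma_a^{1/2}w\|},\qquad\xi_a=\sqrt{d_a}\,\Sigma_a^{1/2}e_a .$$
The $\xi_a$ are bounded. The matrix $\Xi$ with columns $\sqrt{\pi_a}\xi_a$ satisfies $\Xi^\top R\Xi=bF+o(1)$, which has norm greater than one. Hence $\Sigma+\Xi\Xi^\top$ has an eigenvalue above $t$, and the prior is supported on $\mathcal A_t$.

*The likelihood ratio.* Reveal the labels, whose law is the same under both hypotheses. With probability tending to one, the class sizes satisfy $|N_a/N-\pi_a|\le N^{-1/4}$. Condition on such labels. The likelihood ratio is
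$$L_w=\prod_a(1+d_a)^{-N_a/2}e^{Q_a/2},\qquad Q_a=\frac{d_a}{1+d_a}\sum_{i\text{ in class }a}(e_a^\top\Sigma_a^{-1/2}y_i)^2 .$$
Let $\tilde L_w$ be $L_w$ restricted to the event that $Q_a\le(1+\eta)N_ad_a$ for all $a$. Under the alternative, $Q_a/d_a$ is $\chi^2_{N_a}$. Thus $\mathbb E_P\tilde L_w\to1$, uniformly in $w$.

*The second moment.* Take two values $w,w'$ and one class $a$. Put $u_a=|e_a^\top e_a'|$, and write $s=(1-\lambda)d_a$ for $\lambda\in[0,1]$. By continuity we can choose $\lambda$ with
$$(1+s)^2=1+\lambda^2d_a^2u_a^2 .$$
Then $2s\le d_a^2u_a^2$ and $1+s>\lambda d_au_a$. On the two truncation events,
$$e^{(Q_a+Q_a')/2}\le e^{(1+\eta)N_as}\,e^{\lambda(Q_a+Q_a')/2}.$$
By Gaussian integration, the contribution of this class to $\mathbb E_P\tilde L_w\tilde L_{w'}$ is at most
$$e^{(1+\eta)N_as}\big[(1+s)^2-\lambda^2d_a^2u_a^2\big]^{-N_a/2}\le e^{(1+\eta)N_ad_a^2u_a^2/2}.$$

For $w,w'\in\mathcal E$ we have $d_au_a=(b+o(1))|w^\top\Sigma_aw'|$. Hence
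$$\mathbb E_P\tilde L_w\tilde L_{w'}\le\exp\{(1+2\eta)b^2\|G\|^2/2\},\qquad G=(\sqrt{N\pi_a}\,w^\top\Sigma_aw')_{a\le m}.$$
Fix $w\in\mathcal E$ and remove the conditioning on $w'$, at the cost of a factor $1+o(1)$. Then $G$ is a centered Gaussian vector with covariance $F+o(1)$. By the choice of $b$ and $\eta$, the exponential has bounded expectation.

The prior average of $\tilde L_w$ is therefore bounded in $L^2$ under $P$. By Cauchy–Schwarz, a test of size $\alpha_N$ has average power at most $C\sqrt{\alpha_N}+o(1)$. ∎
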